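\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\DD}{\mathcal{D}}

\title{Weighted Horn--Schunck Is Minimax Optimal up to a Constant\\ for Every Image in Linearized Optical Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately optical flow can be estimated from a given image, and which regularization weight achieves this accuracy. We use the linearized brightness constraint on a square grid of dyadic side, with exact spatial derivatives, Gaussian noise in the temporal derivative and zero boundary values. The image is arbitrary. We find, up to absolute constants, the minimax squared endpoint error over flows of bounded Dirichlet energy and the minimax endpoint error over flows of bounded total variation. The main result is that the Horn--Schunck model with an explicit spatially varying weight attains the first of these risks up to an absolute constant. A scalar weight is weaker. If this minimax risk is a fraction $\varepsilon$ of the worst-case error of the zero flow, a scalar weight achieves a fraction $O(\varepsilon^{2/3})$. For some images no quadratic combined local-global model with a scalar weight and a uniform square window does better, even if both are learned from the ground truth. For a class of images with H\"older gradients a scalar weight suffices, whereas the Lucas--Kanade method and tuning by Stein's unbiased risk estimate both lose a power of the number of pixels.
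\end{abstract}

\noindent\textbf{Keywords:} Optical Flow, Aperture Problem, Minimax Risk, Spatially Varying Regularization, Bilevel Optimization

\section{Introduction}\label{sec:intro}

A variational optical flow method balances a brightness constraint against a smoothness penalty, and a weight $\alpha$ sets the balance. The weight is tuned in order to make the flow error small. This paper asks how small the error can be made on a given image by any method, and whether a choice of weight is enough to reach that level.

The brightness constraint measures only the component of the flow along the image gradient. The other component must be inferred from the way the gradient turns across the image. Lucas and Kanade~\cite{LK} do this within windows, Horn and Schunck~\cite{HS} through a global quadratic penalty, and the combined local-global (CLG) model of Bruhn et al.~\cite{BWS} uses both devices. The available information varies from place to place, and it is absent in flat regions. This has led to penalties that depend on the image~\cite{NE,Wedel} or are adapted during the computation~\cite{BH}.

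Let $y=Jw_g+\sigma\xi$ be the noisy linearized constraint for a ground-truth flow $w_g$ on $N$ pixels, and let $Kw(e)$ be the difference of a flow $w$ across an edge $e$ of the grid. The Horn--Schunck estimate with a weight field $\alpha$ and its bilevel loss are
\begin{equation}\label{eq:hs}
w_\alpha=\operatorname*{arg\,min}_w\ \frac12\|Jw-y\|_2^2+\frac12\sum_e\alpha(e)\,|Kw(e)|^2,
\qquad Q(\alpha)=\|w_\alpha-w_g\|_2^2 .
\end{equation}
We compare $\E\,Q(\alpha)$ with the case $q=2$ of the minimax risk
\begin{equation}\label{eq:minimax}
\MM_q=\inf_{\hat w}\ \sup_{\|Kw_g\|_q\le R}\ \E\,\|\hat w(y)-w_g\|_q^q,\qquad q\in\{1,2\}.
\end{equation}
The infimum runs over all measurable estimators, which may use the image, $R$ and $\sigma$.

Three choices underlie this formulation. First, the image is fixed and arbitrary. We do not average over images or impose a rank condition, so the risk records the aperture problem of the particular image. Second, the two flow classes are the balls of the two standard regularizers. For $q=2$ the Dirichlet energy is bounded and the loss is the sum of squared endpoint errors. For $q=1$ the total variation (TV) is bounded and the loss is the sum of endpoint errors. Third, the linearized constraint is taken as the data model, and the noise affects only the temporal derivative. This describes a clean reference frame and a noisy second frame, to first order in the motion.

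Learning regularization weights by bilevel optimization goes back, in imaging, to~\cite{KP,DS}, and spatially varying weights are analyzed in~\cite{PPRV}. Our starting point is the work of Kalmoun~\cite{Kal}, who gives conditions for the existence and positivity of a learned scalar weight in CLG models with full-rank windows. That work leaves open the use of spatially varying weights and the transfer of a parameter between image pairs, and it does not bound the optimal loss. Classical error analyses of optical flow treat a flow that is constant in a window, or a parametric motion, and express its reliability through the structure tensor~\cite{KTB,ST,RM}. Ng and Solo~\cite{NS} tune the smoothing weight without ground truth, using an unbiased risk estimate in the sense of Stein~\cite{Stein} (SURE).

The closest statistical results concern general Gaussian linear models. Donoho~\cite{Don} characterizes the minimax risk for a single linear functional by a modulus of continuity. For ellipsoids, Juditsky and Nemirovski~\cite{JN} and Pathak, Wainwright and Xiao~\cite{PWX} show that suitable linear estimators are nearly minimax. The latter determine $\MM_2$ up to a constant as the value of an optimization problem over $2N\times2N$ covariance matrices. These results do not say whether a model of the local form~\eqref{eq:hs} attains that value. Degenerate designs have been studied for scalar regression~\cite{Gai}, and locally rank-one designs in time series~\cite{PLG}. We know of no earlier optimality theorem for a variational optical flow method that holds for all images.

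In the model just described, we prove four results.
\begin{itemize}
\item For every image and $q\in\{1,2\}$, $\MM_q$ equals $(Rh_*)^q$ up to absolute constants. The critical window size $h_*$ is computed from one local quantity per window (Theorem~\ref{th:risk}).
\item For every image, the model~\eqref{eq:hs} with an explicit positive weight field attains $\MM_2$ up to an absolute constant (Theorem~\ref{th:main}). The field depends only on the image and on $R/\sigma$. Hence windows, anisotropic penalties and nonlinear or learned estimators can improve the worst-case error on this class by at most a constant factor.
\item With a scalar weight and a uniform square window, the best guarantee for the quadratic CLG model over all images is of order $(R^2N)^{1/3}\MM_2^{2/3}$ (Theorem~\ref{th:scalar}). The lower bound holds even if the weight and the window are chosen with knowledge of $w_g$ and of the noise.
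\item For images whose gradient is bounded away from zero and has exact H\"older exponent $\gamma\in(0,1)$, and for fixed $R$ and $\sigma$, a scalar weight attains the minimax error $N^{-(1-\gamma)/(2-\gamma)}$ per pixel. On a suitable flow, Lucas--Kanade with any fixed window radius and Horn--Schunck tuned by SURE have error at least of order $N^{-(1-\gamma)/2}$ (Theorem~\ref{th:texture}).
\end{itemize}

The proofs use several known tools. Theorem~\ref{th:risk} combines the duality of~\cite{Don} with Assouad's method~\cite{Tsy}. Theorem~\ref{th:main} uses the conjugation argument of Combes and Thomas~\cite{CT} and a weighted discrete form of the commutator identities of Harrell and Stubbe~\cite{HSt,Stu}. The failure of SURE is related to the need for undersmoothing that Rice~\cite{Rice} found for partial splines.

Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:risk} determines the minimax risk. Sections~\ref{sec:varying} and~\ref{sec:scalar} treat spatially varying and scalar weights. Section~\ref{sec:texture} works out the H\"older case, and Section~\ref{sec:conclusion} states the limitations and the remaining questions.

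\section{Discrete Setting and Problem Formulation}\label{sec:setting}

Let $n$ be a power of two, $\Omega=\{1,\dots,n\}^2$ and $N=n^2$. A flow is a map $w=(u,v):\Omega\to\RR^2$, extended by zero to $\ZZ^2$. An edge is a pair $e=\{p,p'\}$ of neighbors in $\ZZ^2$, written $p\sim p'$, at least one of which lies in $\Omega$. We orient each edge and put $Kw(e)=w(p')-w(p)$ and $L=K^\top K$. Thus $Lw=-\Delta w$ on $\Omega$, where $\Delta f(p)=\sum_{p'\sim p}(f(p')-f(p))$. The same symbols are used for scalar fields.

The norm $\|\cdot\|_q$ is the $\ell^q$ norm of the pointwise Euclidean lengths. In $\|w\|_{q,B}$ the sum is restricted to the pixels of $B$, and in $\|Kw\|_{q,B}$ to the edges with both ends in $B$. We omit the index $q$ when $q=2$. For matrices, $\|\cdot\|$ is the spectral norm. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. \emph{Outside Section~\ref{sec:texture}, the constant $C$ is absolute.}

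The image enters through its gradient $\nabla I=(I_x,I_y):\Omega\to\RR^2$, which may be any field. Put $Jw(p)=\nabla I(p)^\top w(p)$ and $G=J^\top J$. The data are
\begin{equation}\label{eq:model}
y=-I_t=Jw_g+\sigma\xi,
\end{equation}
where $\sigma>0$ and the $\xi(p)$ are independent standard Gaussian variables. For $R>0$ let $\WW_q=\{w:\|Kw\|_q\le R\}$, and define $\MM_q$ by~\eqref{eq:minimax}.

For an integer $r\ge0$ let $\Omega_p=\{p'\in\Omega:|p'-p|_\infty\le r\}$. The quadratic CLG energy is
\begin{equation}\label{eq:clg}
E_r(w,\alpha)=\frac12\sum_{p\in\Omega}\sum_{p'\in\Omega_p}\bigl(\nabla I(p')^\top w(p)-y(p')\bigr)^2+\frac12\sum_e\alpha(e)|Kw(e)|^2 .
\end{equation}
For constant $\alpha$ this is the quadratic model of~\cite{Kal}, and $\alpha=0$ gives the Lucas--Kanade method. For $r=0$ and positive $\alpha$ the unique minimizer is the Horn--Schunck estimate
\[
w_\alpha=(G+L_\alpha)^{-1}J^\top y,\qquad L_\alpha=K^\top\operatorname{diag}(\alpha)K\succ0 .
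\]

For dyadic $h\in\{1,2,4,\dots,n\}$, let $\DD_h$ be the partition of $\Omega$ into blocks of $h\times h$ pixels. For any square $B\subset\Omega$ of side $h$, let $x_B$ be its center, $\bar w_B$ the mean of $w$ on $B$, and
\[
\lambda_B=\lambda_{\min}\Bigl(h^{-2}\sum_{p\in B}\nabla I(p)\nabla I(p)^\top\Bigr).
\]

\begin{lemma}\label{lem:poincare}
Let $B\subset\Omega$ be a square of side $h$, let $w$ be a flow and let $q\in\{1,2\}$.
\begin{enumerate}
\item[(i)] $\|w-\bar w_B\|_{q,B}\le\frac h2\|Kw\|_{q,B}$, and $\|w\|_q\le n\|Kw\|_q$.
\item[(ii)] If $F\subset B$ contains at least half of the pixels of $B$, then $\|w\|_B^2\le4\|w\|_F^2+3h^2\|Kw\|_B^2$.
\item[(iii)] $\lambda_B^{1/2}\|w\|_B\le\|Jw\|_B+h\,(\max_B|\nabla I|)\,\|Kw\|_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $q=2$ and $h\ge2$, the graph Laplacian of $B$ has spectral gap $4\sin^2(\pi/2h)\ge4/h^2$. For $q=1$, the mean $\bar w$ of one row satisfies $\sum_i|w_i-\bar w|\le h^{-1}\sum_{i,j}|w_i-w_j|\le\frac h2\sum_i|w_{i+1}-w_i|$, and we apply this to rows and then to columns. The second inequality follows by summing differences along each row from the boundary.

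(ii) By (i), $\|w\|_B\le\sqrt2\,\|\bar w_B\|_F+\frac h2\|Kw\|_B\le\sqrt2\,\|w\|_F+(1+\sqrt2)\frac h2\|Kw\|_B$. Squaring gives the claim.

(iii) We have $\lambda_B^{1/2}\|\bar w_B\|_B\le\|J\bar w_B\|_B\le\|Jw\|_B+(\max_B|\nabla I|)\|w-\bar w_B\|_B$. Now use (i) and $\lambda_B^{1/2}\le\max_B|\nabla I|$.
\end{proof}

We also need bump functions. Fix a smooth $\beta:\RR^2\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^2$ and vanishes outside $[-\frac38,\frac38]^2$. For $B\in\DD_s$ with $s\ge8$ let $\beta_B(p)=\beta((p-x_B)/s)$. This function vanishes outside $B$ and on the outermost ring of pixels of $B$, so $L\beta_B$ is supported in $B$. Moreover
\begin{equation}\label{eq:bump}
\|\beta_B\|\asymp s,\qquad |K\beta_B|\lesssim1/s,\qquad\|K\beta_B\|\asymp1,\qquad\|L\beta_B\|\lesssim1/s .
\end{equation}

\section{Minimax Risk}\label{sec:risk}

For $B\in\DD_h$, the \emph{noise gain} $\kappa_q(B)\in(0,\infty]$ is the smallest $\kappa\ge0$ such that
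\begin{equation}\label{eq:gain}
\|w\|_{q,B}^2\le\kappa^2\|Jw\|_{2,B}^2+16h^2\|Kw\|_{q,B}^2\qquad\text{for all }w:B\to\RR^2 .
\end{equation}
It is infinite if there is no such $\kappa$. Let $V_q(h)=\sum_{B\in\DD_h}\kappa_q(B)^q$, and define the critical window size
\begin{equation}\label{eq:hstar}
h_*=\max\bigl\{h\in\{1,2,4,\dots,n\}:\ \sigma^qV_q(h)>R^qh^q\bigr\}.
\end{equation}
The set contains $h=1$, because a single pixel has infinite gain.

\begin{theorem}\label{th:risk}
In the model~\eqref{eq:model}, for every image, all $R,\sigma>0$ and $q\in\{1,2\}$,
\[
\MM_q\asymp(Rh_*)^q .
\]
Moreover $\MM_q\lesssim(Rh)^q+\sigma^qV_q(h)$ for every dyadic $h\le n$. Both upper bounds are attained by linear estimators.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Suppose that $V_q(h)<\infty$. Let $B\in\DD_h$, and let $a\in\RR^2$ be a coordinate vector. By~\eqref{eq:gain},
\[
|a^\top\bar w_B|\le h^{-2/q}\|w\|_{q,B}\le h^{-2/q}\bigl(\kappa_q(B)\|Jw\|_B+4h\|Kw\|_{q,B}\bigr).
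\]
We regard $a^\top\bar w_B$ as a linear form of the pair $(Jw,Kw)$ and extend it by the Hahn--Banach theorem. This gives a vector $\psi\in\RR^B$ with
\[
\|\psi\|\le h^{-2/q}\kappa_q(B),\qquad|a^\top\bar w_B-\langle\psi,Jw\rangle|\le4h^{1-2/q}\|Kw\|_{q,B}\quad\text{for all }w .
\]
Let $\hat w$ be constant on $B$, with coordinate $\langle\psi,y\rangle$ in the direction $a$. With Lemma~\ref{lem:poincare}(i) we obtain
\[
\E\|\hat w-w_g\|_{q,B}^q\lesssim h^q\|Kw_g\|_{q,B}^q+\sigma^q\kappa_q(B)^q .
\]
Summation over $B$ gives the bound $(Rh)^q+\sigma^qV_q(h)$. If $h_*<n$, we take $h=2h_*$, for which $\sigma^qV_q(h)\le(Rh)^q$. If $h_*=n$, we take $\hat w=0$, whose error is at most $(Rn)^q$.

\emph{Lower bound.} Let $h=h_*$. By~\eqref{eq:hstar} there are numbers $0<k_B<\kappa_q(B)$ with $\sigma^q\sum_{B\in\DD_h}k_B^q=(Rh)^q$. Since~\eqref{eq:gain} fails for $\kappa=k_B$, there is a flow $w^B$ on $B$ with
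\[
\|w^B\|_{q,B}=1,\qquad\|Jw^B\|_B\le1/k_B,\qquad\|Kw^B\|_{q,B}\le1/(4h).
\]
By Lemma~\ref{lem:poincare}(i), $w^B$ is within $1/8$ of its mean in the norm $\|\cdot\|_{q,B}$.

The cutoff $\chi(p)=\min\{1,\frac4h\operatorname{dist}_\infty(p,\ZZ^2\setminus B)\}$ vanishes outside $B$, changes by at most $4/h$ across an edge, and equals $1$ on at least a quarter of $B$. Since $J$ acts pixel by pixel, the flow $\phi_B=\chi w^B$ satisfies
\[
\|\phi_B\|_q\ge\tfrac14\cdot\tfrac78-\tfrac18=\tfrac3{32},\qquad\|J\phi_B\|\le1/k_B,\qquad\|K\phi_B\|_q\lesssim1/h .
\]
For signs $\tau_B\in\{\pm1\}$ let $w_\tau=c\,\sigma\sum_B\tau_Bk_B\phi_B$. Each edge meets at most two blocks, so $\|Kw_\tau\|_q\lesssim cR$. We fix an absolute $c\in(0,1]$ for which all $w_\tau$ lie in $\WW_q$.

Changing one sign $\tau_B$ moves the mean of $y$ by at most $2\sigma$. The two laws of $y$ therefore have an overlap $\int\min(dP,dP')$ bounded below by an absolute constant. For any value of $\hat w$, the two losses on $B$ sum to at least $2\|c\sigma k_B\phi_B\|_q^q$, by convexity. Averaging over uniform signs and summing over $B$ gives $\MM_q\gtrsim\sigma^q\sum_Bk_B^q=(Rh_*)^q$.
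\end{proof}

\begin{remark}\label{rem:gain}
Let $G_B$ be the restriction of $G$ to $B$, and let $L_B$ be the graph Laplacian of $B$. Then $\kappa_2(B)$ is the least $\kappa$ with $\lambda_{\min}(\kappa^2G_B+16h^2L_B)\ge1$, a monotone eigenvalue problem in one variable. Constant flows give $\kappa_2(B)^2\ge1/\lambda_B$, which is the classical measure of uncertainty~\cite{ST}. The gain also tests flows that bend slightly within the window, and it can be larger by a power of $N$ (Remark~\ref{rem:tensor}).
\end{remark}

\section{Spatially Varying Regularization}\label{sec:varying}

From now on $q=2$. We identify a scalar function with the operator of multiplication by it. Such operators commute with $G$. The next proposition bounds the error of~\eqref{eq:hs} for slowly varying weights. The delicate term is the variance. The direct estimate $(G+L_\alpha)^{-1}G(G+L_\alpha)^{-1}\preceq(G+L_\alpha)^{-1}$ can lose a logarithm in two dimensions, and a commutator identity removes this loss.

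\begin{proposition}\label{prop:error}
There is an absolute constant $\varepsilon_0\in(0,1]$ with the following property. Let $h\ge1$ be real and $\theta=\varepsilon_0/h$. Let $\omega\in C^2(\RR^2)$ be positive and satisfy
\begin{gather}
|\nabla\log\omega|\le\theta,\qquad\|\nabla^2\log\omega\|\le\theta^2,\label{eq:slow}\\
\|w\|^2\le16h^2\langle w,(\omega G+L)w\rangle\qquad\text{for all flows }w.\label{eq:coercive}
\end{gather}
Put $\alpha(e)=(\omega(p)\omega(p'))^{-1/2}$ for $e=\{p,p'\}$, and $\|\omega\|_1=\sum_{p\in\Omega}\omega(p)$. Then, for every $w_g$,
\begin{equation}\label{eq:error}
\E\|w_\alpha-w_g\|^2\lesssim h^2\|Kw_g\|^2+\sigma^2\|\omega\|_1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $b=\omega^{1/2}$. By~\eqref{eq:slow}, $\theta\le1$ and Taylor's formula, each function $f=b^t$ with $|t|\le2$ satisfies
\begin{equation}\label{eq:taylor}
|f(p')/f(p)-1|\lesssim\theta\quad(p\sim p'),\qquad|\Delta f|\lesssim\theta^2f .
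\end{equation}
The constants here do not depend on $\varepsilon_0$.

\emph{Step 1: reduction to constant coefficients.} We have
\[
(bL_\alpha bw)(p)=\sum_{p'\sim p}\Bigl(\frac{b(p)}{b(p')}w(p)-w(p')\Bigr)=(Lw)(p)+U(p)w(p),\qquad U:=b\,\Delta(b^{-1}),
\]
and $|U|\lesssim\theta^2$. Hence
\[
H:=b(G+L_\alpha)b=\widetilde G+L+U,\qquad\widetilde G:=\omega G .
\]
The matrix $X:=H^{-1}$ is positive definite, and $(G+L_\alpha)^{-1}=bXb$.

Let $T=(L+h^{-2}\Id)^{-1/2}$, so that $\|T\|\le h$ and $\|KT\|\le1$. By~\eqref{eq:coercive}, $T^{-2}\preceq17(\widetilde G+L)$. For $f=b^t$ with $|t|\le1$,
\[
\langle w,fHf^{-1}w\rangle=\langle w,Hw\rangle-\sum_{e=\{p,p'\}}\Bigl(\frac{f(p)}{f(p')}+\frac{f(p')}{f(p)}-2\Bigr)w(p)^\top w(p')
\ge\langle w,(\widetilde G+L)w\rangle-C\theta^2\|w\|^2 .
\]
Thus $\langle w,TfHf^{-1}Tw\rangle\ge(\frac1{17}-C\varepsilon_0^2)\|w\|^2$. We fix $\varepsilon_0$ so that this factor is at least $\frac1{20}$. Inverting gives
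\begin{equation}\label{eq:ct}
b^tXb^{-t}=TC_tT\quad\text{with}\quad\|C_t\|\le20,\qquad|t|\le1 .
\end{equation}

\emph{Step 2: the bias.} By~\eqref{eq:ct},
\[
\E w_\alpha-w_g=-bXbL_\alpha w_g=-TC_1T\,\omega L_\alpha w_g .
\]
Moreover
\[
(\omega L_\alpha w_g-Lw_g)(p)=\sum_{p'\sim p}\Bigl(\frac{b(p)}{b(p')}-1\Bigr)\bigl(w_g(p)-w_g(p')\bigr),
\]
and this field has norm $\lesssim\theta\|Kw_g\|$. Since $\|TLw_g\|\le\|Kw_g\|$ and $h\theta\le1$, we get $\|T\omega L_\alpha w_g\|\lesssim\|Kw_g\|$. Therefore $\|\E w_\alpha-w_g\|\lesssim h\|Kw_g\|$.

The total variance of $w_\alpha$ is $\sigma^2\mathcal V$ with $\mathcal V:=\tr(\omega X\widetilde GX)$. It remains to show that $\mathcal V\lesssim\|\omega\|_1$.

\emph{Step 3: a Frobenius bound.} Let $\|\cdot\|_{S_k}$ denote the Schatten norms, and let the indices $i,j$ run over the $2N$ coordinates of a flow. By~\eqref{eq:ct}, $bX=(b^{1/2}T)\,C_{1/2}\,(Tb^{1/2})$. H\"older's inequality for Schatten norms and $2b_ib_j\le\omega_i+\omega_j$ give
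\[
\|bX\|_{S_2}^2\lesssim\|b^{1/2}T\|_{S_4}^4=\sum_{i,j}b_ib_j(T^2)_{ij}^2\le\sum_i\omega_i\,(T^4)_{ii}.
\]
On each flow component, the normalized eigenvectors of $L$ are products of sines indexed by $k\in\{1,\dots,n\}^2$. Their squared entries are at most $4/(n+1)^2$, and their eigenvalues are at least $4|k|^2/(n+1)^2$. Hence $(T^4)_{ii}\le4\int_{[0,\infty)^2}(4|x|^2+h^{-2})^{-2}dx\le h^2$, and
\begin{equation}\label{eq:frob}
\theta^2\|bX\|_{S_2}^2=\theta^2\|Xb\|_{S_2}^2\lesssim\|\omega\|_1 .
\end{equation}

\emph{Step 4: the commutator identity.} For $d=1,2$, let $x_d$ be multiplication by the $d$-th pixel coordinate, and let $\mathbf e_d$ be the corresponding unit vector. Since $\widetilde G$ and $U$ commute with $x_d$, the operator $P_d:=[H,x_d]$ equals $[L,x_d]$ and does not depend on the image. Direct computation gives
\[
P_dw(p)=w(p-\mathbf e_d)-w(p+\mathbf e_d),\qquad\sum_d[x_d,P_d]=4\,\Id-L,\qquad[x_d,X]=XP_dX .
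\]
For $Y_d:=P_dX$ it follows that $[x_d,Y_d]=[x_d,P_d]X+Y_d^2$. The left-hand side has zero diagonal. Multiplying by $\omega$ and taking traces yields
\begin{equation}\label{eq:sumrule}
4\tr(\omega X)-\tr(\omega LX)=-\sum_d\sum_{i,j}\omega_i(Y_d)_{ij}(Y_d)_{ji}
\le\frac12\sum_d\bigl(\|Y_db\|_{S_2}^2+\|bY_d\|_{S_2}^2\bigr).
\end{equation}

Each value of $P_dw$ is a sum of two edge differences. With summation by parts, this gives
\begin{align*}
\sum_d\|P_dw\|^2&\le4\langle w,Lw\rangle,\\
\sum_d\|bP_dw\|^2&\le2\sum_{e=\{p,p'\}}\bigl(\omega(p)+\omega(p')\bigr)|Kw(e)|^2=4\langle\omega w,Lw\rangle+2\langle w,(\Delta\omega)w\rangle .
\end{align*}
We apply the first inequality to the columns of $Xb$ and the second to the columns of $X$. Using $LX=\Id-\widetilde GX-UX$, we obtain
\begin{align*}
\sum_d\|Y_db\|_{S_2}^2&\le4\tr(\omega X)-4\mathcal V-4\tr(bXUXb),\\
\sum_d\|bY_d\|_{S_2}^2&\le4\tr(\omega X)-4\tr(X\omega\widetilde GX)+\tr\bigl(X(2\Delta\omega-4\omega U)X\bigr).
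\end{align*}
The last term of each line is $O(\|\omega\|_1)$ by~\eqref{eq:taylor} and~\eqref{eq:frob}. Also $\tr(X\omega\widetilde GX)\ge0$, because $\omega\widetilde G\succeq0$. When these bounds are inserted in~\eqref{eq:sumrule}, the terms $4\tr(\omega X)$ cancel, and
\[
2\mathcal V\le\tr(\omega LX)+C\|\omega\|_1 .
\]
Finally, $\tr(\omega LX)=2\|\omega\|_1-\tr(\omega\widetilde GX)-\tr(\omega UX)$. Here $\tr(\omega\widetilde GX)\ge0$. Since $\|X\|\le20h^2$ by~\eqref{eq:ct}, we also have $|\tr(\omega UX)|\lesssim\theta^2h^2\|\omega\|_1$. Hence $\mathcal V\lesssim\|\omega\|_1$.
\end{proof}

We now choose $\omega$ as a smooth majorant of the local gains. For a dyadic $h$ with $V_2(h)<\infty$ and a constant $M\ge1$, let
\begin{equation}\label{eq:weight}
\omega_h(x)=\frac1{h^2}\sum_{B\in\DD_h}\kappa_2(B)^2\Bigl(1+\frac{|x-x_B|^2}{M^2h^2}\Bigr)^{-2},
\qquad\alpha_h(\{p,p'\})=\frac1{\sqrt{\omega_h(p)\,\omega_h(p')}} .
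\end{equation}

\begin{theorem}\label{th:main}
There is an absolute constant $M$ for which the following holds in the model~\eqref{eq:model}, for every image and all $R,\sigma>0$.
\begin{enumerate}
\item[(a)] If $V_2(h)<\infty$, then $\E\|w_{\alpha_h}-w_g\|^2\lesssim h^2\|Kw_g\|^2+\sigma^2V_2(h)$ for every $w_g$.
\item[(b)] Let $\alpha^*=\alpha_{2h_*}$ if $h_*<n$, and $\alpha^*\equiv\sigma^2/R^2$ if $h_*=n$. Then
\[
\sup_{w_g\in\WW_2}\E\|w_{\alpha^*}-w_g\|^2\lesssim\MM_2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The first and second derivatives of $(1+|x|^2)^{-2}$ are bounded by a constant times the function itself. Hence $|\nabla\omega_h|\lesssim\omega_h/(Mh)$ and $\|\nabla^2\omega_h\|\lesssim\omega_h/(Mh)^2$, and~\eqref{eq:slow} holds for a sufficiently large absolute $M$. On each block $B$ we have $\omega_h\ge\kappa_2(B)^2/(4h^2)$, so summing~\eqref{eq:gain} over $B$ gives~\eqref{eq:coercive}. Finally $\|\omega_h\|_1\lesssim M^2V_2(h)$. The claim follows from Proposition~\ref{prop:error}.

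(b) If $h_*<n$, part (a) with $h=2h_*$ bounds the risk by $C(Rh_*)^2$. For the other case, note that every constant $\omega$ satisfies~\eqref{eq:slow}, and satisfies~\eqref{eq:coercive} with $h=n$ by Lemma~\ref{lem:poincare}(i). Therefore, for every image,
\begin{equation}\label{eq:trivial}
\sup_{w_g\in\WW_2}\E\|w_{\sigma^2/R^2}-w_g\|^2\lesssim R^2N .
\end{equation}
In both cases Theorem~\ref{th:risk} completes the proof.
\end{proof}

\begin{remark}\label{rem:transfer}
The field $\alpha^*$ is determined by the image and the single number $\rho=R/\sigma$. Bilevel learning of a weight field can thus be reduced to learning $\rho$, and the same $\rho$ is optimal up to a constant for all images. If $R'/\sigma$ is used instead, the proof bounds the risk on $\WW_2$ by $C(R^2+R'^2)h_*(R')^2$. Since $h_*$ is nonincreasing and $\MM_2$ is nondecreasing in the radius, this is at most $C\max\{R/R',R'/R\}^2\,\MM_2$.
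\end{remark}

\begin{remark}
The weight~\eqref{eq:weight} scales with the square of the contrast, and it is small where the noise gain is large. Poorly textured regions therefore receive a \emph{smaller} weight. Their weak data term would otherwise be smoothed over distances longer than $h$.
\end{remark}

\section{Scalar Regularization}\label{sec:scalar}

The zero flow has worst-case error of order $R^2N$ on $\WW_2$. The next theorem shows that, on a logarithmic scale and up to an additive constant, a scalar weight always achieves two thirds of the possible improvement on this error. For some images it achieves no more.

\begin{theorem}\label{th:scalar}
Consider the model~\eqref{eq:model}.
\begin{enumerate}
\item[(a)] For every image and all $R,\sigma>0$ there is a scalar $\alpha>0$ with
\[
\sup_{w_g\in\WW_2}\E\|w_\alpha-w_g\|^2\lesssim(R^2N)^{1/3}\,\MM_2^{2/3}.
\]
\item[(b)] Let $\eta\in\{4^{-1},4^{-2},\dots\}$, $n\ge32\eta^{-2}$, $R>0$ and $\sigma=\eta^3nR$. There are an image with $\MM_2\lesssim\eta^3R^2N$ and a flow $w_g\in\WW_2$ such that, with probability at least $1/4$,
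\[
\|w-w_g\|^2\gtrsim\eta^2R^2N
\]
holds simultaneously for all $r\ge0$, all scalars $\alpha\ge0$ and all minimizers $w$ of $E_r(\cdot,\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $k=2h_*$, so that $\MM_2\asymp R^2k^2$. If $k>n/64$, the claim follows from~\eqref{eq:trivial}. Otherwise let $h$ be the smallest power of two with $h^3\ge nk^2$. Then $4k\le h\le n$.

Put $\bar\kappa^2=2(k/h)^2V_2(k)$. Each $B\in\DD_h$ contains $(h/k)^2$ blocks of $\DD_k$, and at least half of them have gain at most $\bar\kappa$. We sum~\eqref{eq:gain} over these blocks and apply Lemma~\ref{lem:poincare}(ii) to their union. This gives
\[
\|w\|_B^2\le4\bar\kappa^2\|Jw\|_B^2+(64k^2+3h^2)\|Kw\|_B^2 .
\]
Thus~\eqref{eq:coercive} holds for the constant $\omega=\bar\kappa^2/(4h^2)$. Since $\sigma^2V_2(k)\le R^2k^2$, Proposition~\ref{prop:error} bounds the risk for $\alpha=1/\omega$ by a constant times
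\[
R^2h^2+R^2Nk^4/h^4\asymp R^2N^{1/3}k^{4/3}.
\]

(b) \emph{The image and the flow.} Let $\ell=\eta n$ and $B_0=\{1,\dots,\ell\}^2$. Let $\varphi$ be the $4$-periodic sequence with $\varphi(1)=\varphi(2)=1$ and $\varphi(3)=\varphi(4)=-1$. For $p\in\ZZ^2$ put
\[
I(p)=c(p)\bigl(\varphi(p_1)+\varphi(p_2)\bigr)+2\Gamma\,\mathbf 1_{\{p_1>n/2\}},
\]
where $c=\eta$ on $B_0$ and $c=1$ elsewhere. The number $\Gamma\ge0$ is fixed at the end. Let $\nabla I$ be given by central differences. The image is a periodic texture with one faint patch and one straight step. The step adds $\Gamma$ to $I_x$ on the two columns $\mathcal E=\{p\in\Omega:p_1\in\{n/2,n/2+1\}\}$, where $I_y=\pm1$.

Let $p_*=(n/2,2)$, so that $I_y(p_*)=-1$. Define $w_g=(u_g,v_g)$, where $u_g=\frac R4\mathbf 1_{\{p_*\}}$ and $v_g$ is the positive multiple of $\beta_{B_0}$ with $\|Kv_g\|=R/2$. Then $w_g\in\WW_2$. By~\eqref{eq:bump}, $\|v_g\|\lesssim R\ell$ and $\|Lv_g\|\lesssim R/\ell$.

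\emph{The minimax risk.} Let $h=\eta^{3/2}n$, so that $32\le h\le\ell$. On $B\in\DD_h$ the function $c$ has a constant value $c_B$. The blocks $B'\in\DD_4$ in $B$ that avoid the outermost ring of $B$ cover at least half of $B$. On them $|\nabla I|=\sqrt2\,c_B$ and $\lambda_{B'}=c_B^2$. Parts (iii) and (ii) of Lemma~\ref{lem:poincare} give
\[
\|w\|_B^2\le8c_B^{-2}\|Jw\|_B^2+(256+3h^2)\|Kw\|_B^2 ,
\]
so $\kappa_2(B)^2\le8c_B^{-2}$. The patch contains a fraction $\eta^2$ of the blocks, and hence $V_2(h)\le16N/h^2$. Theorem~\ref{th:risk} gives $\MM_2\lesssim R^2h^2+\sigma^2N/h^2=2\eta^3R^2N$, for every $\Gamma$.

\emph{The event.} Let $s=\eta^2n$. Put $\phi_0=(0,v_g)$, and put $\phi_B=(0,\beta_B)$ for each of the $\nu=\eta^{-4}-\eta^{-2}\ge240$ blocks $B\in\DD_s$ outside $B_0$. Then $\|J\phi_B\|=\|\beta_B\|\asymp s$. Consider the event
\begin{equation}\label{eq:event}
\langle\xi,J\phi_0\rangle\le0,\qquad\sum_B\frac{\langle\xi,J\phi_B\rangle^2}{\|J\phi_B\|^2}\ge\frac\nu2,\qquad\max_p|\xi(p)|\le n .
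\end{equation}
The sum is a $\chi^2$ variable with $\nu$ degrees of freedom. The three conditions fail with probabilities at most $1/2$, $8/\nu$ and $2n^2e^{-n^2/2}$, so~\eqref{eq:event} has probability at least $1/4$.

On this event, suppose that a minimizer $w=(u,v)$ of some $E_r(\cdot,\alpha)$ satisfies $\|w-w_g\|\le\delta R\ell$. We derive a contradiction for a small absolute $\delta\in(0,1]$. For small $\delta$,
\begin{equation}\label{eq:align}
\langle Lv,v_g\rangle=\tfrac14R^2+\langle v-v_g,Lv_g\rangle\ge\tfrac18R^2 .
\end{equation}

\emph{The case $r=0$.} The optimality condition is $G(w-w_g)+\alpha Lw=\sigma J^\top\xi$. We test it with $\phi_0$, on whose support $|\nabla I|=\sqrt2\,\eta$. By~\eqref{eq:event} and~\eqref{eq:align},
\[
\tfrac18\alpha R^2\le2\eta^2\|w-w_g\|\,\|v_g\|\lesssim\eta^2R^2\ell^2,
\]
so $\alpha\lesssim s^2$. Next we test with $\phi_B$. Since $\langle Lw_g,\phi_B\rangle=0$,
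\[
\sigma\langle\xi,J\phi_B\rangle=\langle w-w_g,(G+\alpha L)\phi_B\rangle .
\]
The field $(G+\alpha L)\phi_B$ is supported in $B$. Its norm is $\lesssim s+\alpha/s\lesssim s$, because $|\nabla I|=\sqrt2$ on the support of $\beta_B$. Squaring and summing over $B$ gives
\[
\|w-w_g\|^2\gtrsim\sigma^2\nu\asymp R^2\ell^2 ,
\]
with a constant independent of $\delta$. This is a contradiction for small $\delta$.

\emph{The case $r\ge1$.} We may assume $r\le n$. In this paragraph the constants in $O(\cdot)$ may depend on $n$, $\eta$ and $R$, but not on $\Gamma\ge1$, $r$, $\alpha$ or the noise in~\eqref{eq:event}. With $\mathcal M_p=\sum_{p'\in\Omega_p}\nabla I(p')\nabla I(p')^\top$, the optimality condition is
\begin{equation}\label{eq:el}
\mathcal M_pw(p)+\alpha(Lw)(p)=\sum_{p'\in\Omega_p}y(p')\nabla I(p').
\end{equation}
Let $m_p\in[-1,1]$ be the mean of $I_y$ on $\Omega_p\cap\mathcal E$, with $m_p=0$ if this set is empty, and let $t_p=(-m_p/\Gamma,1)^\top$. Then $t_p^\top\nabla I(p')$ equals $I_y(p')-m_p+O(1/\Gamma)$ for $p'\in\mathcal E$, and it is $O(1)$ elsewhere. The numbers $I_y(p')-m_p$ sum to zero on $\Omega_p\cap\mathcal E$, so $\mathcal M_pt_p=O(1)$. Also $w=O(1)$ and $y=\frac14R\Gamma\mathbf 1_{\{p_*\}}+O(1)$. Multiplying~\eqref{eq:el} by $t_p^\top$ gives
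\begin{equation}\label{eq:tangent}
\alpha\bigl((Lv)(p)+O(1/\Gamma)\bigr)=-\tfrac14R\Gamma\,(1+m_p)\,\mathbf 1_{\{p_*\in\Omega_p\}}+O(1).
\end{equation}
The first term on the right is nonpositive. Multiplying by $v_g(p)\ge0$, summing over $p$ and using~\eqref{eq:align} shows that $\alpha=O(1)$ once $\Gamma$ is large. Now take $p=p_*$. Its window contains the pixel $(n/2,1)$, where $I_y=1$, so $1+m_{p_*}\ge1/n$. Then~\eqref{eq:tangent} forces $\Gamma=O(1)$. This is a contradiction if $\Gamma$ is fixed large enough in terms of $n$, $\eta$ and $R$.
\end{proof}

\begin{remark}
Part (b) applies to the exact solution of the scalar bilevel problem, and it remains valid if the window radius is learned as well. On these images the field $\alpha^*$ improves on the expected optimal scalar loss by a factor of order at least $1/\eta$, which can be of order $N^{1/4}$. The case $r=0$ holds for every $\Gamma\ge0$. The high step serves only to rule out windows, which convert a variation of the normal flow along the step into a false tangential flow.
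\end{remark}

\section{Images with H\"older Gradients}\label{sec:texture}

We now evaluate the risk for images whose gradient turns by a prescribed amount at every scale. Fix $\gamma\in(0,1)$, $\Lambda\ge1$ and $R,\sigma>0$. In this section the constants may depend on these four numbers, and $n$ is large. We assume
\begin{description}
\item[(T1)] $\Lambda^{-1}\le|\nabla I(p)|\le\Lambda$ and $|\nabla I(p)-\nabla I(p')|\le\Lambda(|p-p'|/n)^\gamma$ for all $p,p'\in\Omega$;
\item[(T2)] $\lambda_B\ge\Lambda^{-1}(s/n)^{2\gamma}$ for every square $B\subset\Omega$ of side $s\ge\Lambda$.
\end{description}

\begin{example}
Let $\Phi(x)=\sum_{k\ge0}2^{-k\gamma}\operatorname{dist}(2^kx,\ZZ)$, the Takagi--Landsberg function, which is $\gamma$-H\"older. The image $I(p)=p_1+\sum_{1\le j<p_2}\Phi(j/n)$ has forward differences $\nabla I(p)=(1,\Phi(p_2/n))$, so (T1) holds. At the midpoint of a dyadic interval of length $2^{-k}$, $\Phi$ exceeds the mean of its endpoint values by $2^{-k\gamma-1}$. Together with H\"older continuity, this shows that the variance of $\Phi(j/n)$ over any $s\ge8$ consecutive integers is $\gtrsim(s/n)^{2\gamma}$. This variance is the determinant of the normalized structure tensor, whose trace is bounded. Hence (T2) holds for some $\Lambda=\Lambda(\gamma)$.
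\end{example}

Under (T1) the matrix $Z=JL^{-1}J^\top$ is positive definite. For scalar $\alpha$ we have
\begin{equation}\label{eq:push}
w_\alpha=L^{-1}J^\top(Z+\alpha\,\Id)^{-1}y ,
\end{equation}
which extends continuously to $\alpha\in[0,\infty]$. The SURE weight $\hat\alpha$ is any minimizer on $[0,\infty]$ of
\[
\mathrm{SURE}(\alpha)=\|y-Jw_\alpha\|^2+2\sigma^2\tr\bigl(Z(Z+\alpha\,\Id)^{-1}\bigr)-N\sigma^2 ,
\]
the unbiased estimate of the brightness error $\E\|J(w_\alpha-w_g)\|^2$.

\begin{theorem}\label{th:texture}
Assume the model~\eqref{eq:model}, (T1) and (T2), with $\gamma,\Lambda,R,\sigma$ fixed and $n$ large.
\begin{enumerate}
\item[(a)] $\MM_2/N\asymp N^{-(1-\gamma)/(2-\gamma)}$, and the Horn--Schunck estimate with the scalar weight $\alpha=N^{(1-\gamma)/(2-\gamma)}$ attains this order.
\item[(b)] There is a flow $w_g\in\WW_2$ with the following two properties. For every deterministic radius $r$ at which the Lucas--Kanade estimate $w_{\mathrm{LK}}$ is unique,
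\[
\E\|w_{\mathrm{LK}}-w_g\|^2/N\gtrsim N^{-(1-\gamma)/2}.
\]
With probability tending to one as $n\to\infty$, also $\|w_{\hat\alpha}-w_g\|^2/N\gtrsim N^{-(1-\gamma)/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with two estimates. For $4\Lambda^2\le\alpha\le N$, apply Lemma~\ref{lem:poincare}(iii) on the blocks of dyadic side $s\in(\frac12\sqrt\alpha,\sqrt\alpha]$. By (T1) and (T2),
\begin{equation}\label{eq:gap}
\|w\|^2\lesssim(N/\alpha)^\gamma\,\langle w,(G+\alpha L)w\rangle .
\end{equation}

Next we construct flows that are almost invisible. Extend $\nabla I$ to $\ZZ^2$ by its value at the nearest pixel. For an integer $s\ge1$ with $t=s/n$ small, let $\psi_s(p)$ be the mean of $\nabla I$ on $p+\{0,\dots,s-1\}^2$, rotated by a right angle. By (T1), this mean is within $Ct^\gamma$ of $\nabla I(p)$. The difference of two neighboring means telescopes to $s^{-2}$ times a sum of $s$ terms of size $O(t^\gamma)$. Hence
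\begin{equation}\label{eq:soft}
|\psi_s|\asymp1,\qquad|J\psi_s|\lesssim t^\gamma,\qquad|\psi_s(p)-\psi_s(p')|\lesssim t^\gamma/s\quad(p\sim p'\text{ in }\Omega).
\end{equation}

(a) Let $\alpha=N^{(1-\gamma)/(2-\gamma)}$, so that $\alpha(N/\alpha)^\gamma=N/\alpha$. By~\eqref{eq:gap}, condition~\eqref{eq:coercive} holds with $\omega=1/\alpha$ and some $h\ge1$ with $h^2\asymp N/\alpha$. Proposition~\ref{prop:error} bounds the risk by $CN/\alpha$.

For the lower bound let $s=\lceil\sqrt\alpha\,\rceil$. Then $(st^{-\gamma})^2\asymp N/\alpha$. Let $h$ be the largest power of two with $h\le c\,st^{-\gamma}$, where $c$ is a small constant. Inserting $\psi_s$ in~\eqref{eq:gain} and using~\eqref{eq:soft} gives
\begin{equation}\label{eq:gainlower}
\kappa_2(B)^2\gtrsim t^{-2\gamma}\qquad\text{for all }B\in\DD_h .
\end{equation}
Thus $V_2(h)\gtrsim c^{-2}N/\alpha$, while $h^2\asymp c^2N/\alpha$. For small $c$ this implies $h_*\ge h$, and Theorem~\ref{th:risk} gives $\MM_2\gtrsim N/\alpha$.

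(b) Let $s=\lceil\delta\sqrt n\,\rceil$ with a small constant $\delta$, and let $w_g=c\,t^{1-\gamma}\beta_\Omega\psi_s$ and $\mu=Jw_g$. By~\eqref{eq:bump} and~\eqref{eq:soft}, $w_g\in\WW_2$ for a small $c$ independent of $\delta$, and
\begin{equation}\label{eq:hard}
\|w_g\|^2\asymp\delta^{2-2\gamma}n^{1+\gamma},\qquad\|\mu\|^2\lesssim\delta^{2\gamma}n^{-\gamma}\|w_g\|^2\lesssim\delta^2n .
\end{equation}
The constants in~\eqref{eq:hard} do not depend on $\delta$. Since $n^{1+\gamma}=N\cdot N^{-(1-\gamma)/2}$, we must show that both squared errors are at least of order $n^{1+\gamma}$.

\emph{Lucas--Kanade.} With $\mathcal M_p$ as in~\eqref{eq:el}, the covariance of $w_{\mathrm{LK}}(p)$ is $\sigma^2\mathcal M_p^{-1}$. Let $1\le r\le\sqrt n$. Testing $\mathcal M_p$ with a unit vector orthogonal to $\nabla I(p)$ gives $\lambda_{\min}(\mathcal M_p)\lesssim r^2(r/n)^{2\gamma}\le n^{1-\gamma}$. The total variance is therefore $\gtrsim n^{1+\gamma}$.

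Now let $\sqrt n<r\le n$. Every window contains a square of side $r$, so $\lambda_{\min}(\mathcal M_p)\gtrsim r^2n^{-\gamma}$ by (T2). The least-squares solution satisfies $|\E w_{\mathrm{LK}}(p)|^2\le\|\mu\|_{\Omega_p}^2/\lambda_{\min}(\mathcal M_p)$. Summing over $p$ gives
\[
\|\E w_{\mathrm{LK}}\|^2\lesssim n^\gamma\|\mu\|^2\lesssim\delta^{2\gamma}\|w_g\|^2 .
\]
For small $\delta$ the bias is at least $\frac12\|w_g\|$. Radii above $n$ give the same estimate as $r=n$.

\emph{SURE selects $\hat\alpha>n$.} We use coordinates in an orthonormal eigenbasis of $Z$, with eigenvalues $z_1\ge\dots\ge z_N$. The smoothers $Z(Z+\alpha\,\Id)^{-1}$ are ordered in the sense of~\cite{Kneip}, and we use the usual summation argument. For a fixed vector $f$ and any $1\ge m_1\ge\dots\ge m_N\ge0$, Abel summation and Kolmogorov's inequality give
\begin{equation}\label{eq:abel}
\Bigl|\sum_im_if_i\xi_i\Bigr|\le\max_j\Bigl|\sum_{i\le j}f_i\xi_i\Bigr|=O_P(\|f\|).
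\end{equation}
The variable $\Xi=\max_jj^{-2/3}|\sum_{i\le j}(\xi_i^2-1)|$ is $O_P(1)$, by the law of the iterated logarithm. Abel summation also gives
\begin{equation}\label{eq:abel2}
\Bigl|\sum_im_i(\xi_i^2-1)\Bigr|\le\Xi\sum_jm_jj^{-1/3}\lesssim\Xi\,n^{1/3}\|m\| .
\end{equation}

Let $a_i=z_i/(z_i+\alpha)$ and $D_\alpha=\sum_ia_i^2$. Take the blocks $B$ of a dyadic side comparable to $\sqrt n$, and one pixel $p_B$ in each. By (T1) and~\eqref{eq:bump}, the flows $\phi=\beta_B\nabla I(p_B)$ satisfy $\|J\phi\|^2\gtrsim n\|K\phi\|^2$. There are $\asymp n$ of them, and they are mutually orthogonal for both $G$ and $L$. The $z_i$ are the nonzero eigenvalues of $L^{-1/2}GL^{-1/2}$, so by the Courant--Fischer theorem $\gtrsim n$ of them are $\gtrsim n$. Hence $D_\alpha\ge c_0n$ for all $\alpha\le n$, with $c_0$ independent of $\delta$. We take $\delta$ so small that $\|\mu\|^2\le\frac12\sigma^2c_0n$.

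The sequence $m_i=2a_i-a_i^2$ is nonincreasing with values in $[0,1]$, and $\|m\|\le2\sqrt{D_\alpha}$. Expanding the definition of SURE gives
\[
\mathrm{SURE}(\alpha)-\mathrm{SURE}(\infty)=\sigma^2D_\alpha-\sum_im_i\mu_i^2-2\sigma\sum_im_i\mu_i\xi_i-\sigma^2\sum_im_i(\xi_i^2-1).
\]
By~\eqref{eq:abel} and~\eqref{eq:abel2}, this is at least $\frac12\sigma^2D_\alpha-O_P(n^{1/2})-O_P(n^{1/3})\sqrt{D_\alpha}$, uniformly in $\alpha\le n$. With probability tending to one it is positive for all such $\alpha$, and then $\hat\alpha>n$.

\emph{All weights $\alpha\ge n$ fail.} Let $\zeta=J(G+nL)^{-1}w_g$. By~\eqref{eq:gap}, $\|\zeta\|^2\le\langle w_g,(G+nL)^{-1}w_g\rangle\lesssim n^\gamma\|w_g\|^2$. By~\eqref{eq:push} and~\eqref{eq:abel}, uniformly in $\alpha\in[n,\infty]$,
\[
\langle w_\alpha,w_g\rangle=\sum_i\frac{z_i+n}{z_i+\alpha}\,\zeta_i\,(\mu_i+\sigma\xi_i)\le\|\zeta\|\,\|\mu\|+O_P(\|\zeta\|).
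\]
By~\eqref{eq:hard}, the right-hand side is at most $(C\delta^\gamma+o_P(1))\|w_g\|^2$. For small fixed $\delta$ it is at most $\frac12\|w_g\|^2$ with probability tending to one. On that event $\|w_\alpha-w_g\|\ge\frac12\|w_g\|$ for all $\alpha\ge n$.
\end{proof}

\begin{remark}
The optimal bilevel loss is at most the loss of any fixed weight, so its expectation obeys the upper bound in part (a). One reason given in~\cite{Kal} for learning from ground truth is that classical rules aim at a quantity other than the flow error. Theorem~\ref{th:texture} shows that for SURE this mismatch can cost the factor $N^{\gamma(1-\gamma)/(4-2\gamma)}$.
\end{remark}

\begin{remark}\label{rem:tensor}
At the window size $h\asymp nt^{1-\gamma}$ used in~\eqref{eq:gainlower}, assumption (T2) gives $1/\lambda_B\lesssim t^{-2\gamma(1-\gamma)}$. The squared gain exceeds this by a factor of order at least $t^{-2\gamma^2}$, which is a positive power of $N$. The smallest eigenvalue of the structure tensor of a window therefore overstates the information that the window carries about a non-constant flow.
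\end{remark}

\section{Limitations and Conclusion}\label{sec:conclusion}

\subsection{Limitations}

All results concern the model~\eqref{eq:model} on a dyadic square grid with zero boundary values. They do not cover linearization error, occlusions or noise in the spatial derivatives.

Optimality refers to the worst case over a ball of flows, and the least favorable flows depend on the image. A method that uses more information, such as the alignment of motion boundaries with image edges, may do better on a narrower class. The constants have not been optimized, and we make no claim about benchmark performance.

For the TV ball we determine the minimax endpoint error and attain it by a linear estimator. We do not show that a TV-regularized estimator attains it. Theorem~\ref{th:scalar}(b) uses a step of very high contrast to exclude windows. Theorem~\ref{th:texture}(b) concerns SURE for the brightness error and does not exclude other rules that work without ground truth.

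\subsection{Conclusion}

In the linearized model, the worst-case difficulty of optical flow on a given image is governed by a single length $h_*$, computed from local noise gains. For flows of bounded Dirichlet energy, the Horn--Schunck functional reaches the resulting limit on every image, up to an absolute constant, once its weight may vary in space. The weight field is explicit and leaves one scalar to be learned. A constant weight guarantees only the power $2/3$ of the normalized minimax risk, and this exponent is sharp.

Two questions follow from this work. One is whether TV regularization with a spatially varying weight attains $\MM_1$ for every image. The other is how the noise gains must be modified when the image gradient is itself observed with noise.

\end{document}
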